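# Beyond Minimum Cuts: Subgraph-wise Sampling with Order-Optimal Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Message Compensation (LMC) trains a graph neural network on one mini-batch at a time and reads the missing forward and backward messages from storage. Its mini-batches come from a graph partition with a small cut. We ask which sequence of mini-batches keeps the stored messages freshest, and we answer this up to absolute constants for every graph, depth and batch size. The least achievable staleness is the value of a convex program over partitions of unity, in which a Dirichlet energy replaces the cut. Independent sampling attains this value up to a constant, and no ordered or adaptive schedule improves on it by more than a constant. At depth $L$ and bounded degree, restricting the batches to a fixed partition loses a factor $O(\sqrt L)$, and this is tight. We then construct overlapping batches of size $s$ for every bounded-degree graph with an excluded minor. Their gradients lag by $O(L/s)$ epochs, whereas sampling from any fixed partition of a square grid lags by $\Omega(L/\sqrt s)$ epochs. The construction is an $\ell_2$ analogue of the $r$-divisions of planar graphs.

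## 1 Introduction

A graph neural network (GNN) computes each node's embedding from those of its neighbors, so an exact mini-batch gradient may involve most of the graph. GNNAutoScale (Fey et al., 2021) avoids this cost by storing embeddings. LMC (Shi et al., 2023) also stores the variables of the backward pass, and its authors give an $O(\varepsilon^{-6})$ iteration bound for reaching an $\varepsilon$-stationary point.

Stored values are stale, and staleness compounds. A node refreshed now reads values that were themselves computed from older ones. In LMC this chain runs up through all layers and back down, and the delay it accumulates depends on the sequence of mini-batches. LMC samples clusters of a fixed partition, and its analysis does not distinguish one choice of clusters from another. It is therefore unclear whether a small cut is the right goal, or how much a better order could gain.

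In this paper, we determine the best mini-batch schedule for LMC up to absolute constants. First, we show that the ages of stored values obey their own message passing rule, and that they give tight bounds on the errors of LMC (Theorem 1). Second, we show that the optimal mean age is $\Theta(R^2)$, where

$$R=\min\Big\{\sum_S\sqrt{\|f_S\|^2+(2L-2)\,\mathcal E(f_S)}\ :\ \sum_Sf_S=\mathbf 1,\ \operatorname{supp}f_S\subseteq S\Big\}.$$

Here $S$ ranges over the allowed batches and $\mathcal E$ is the Dirichlet form of the aggregation (Theorem 2). Disjoint batches force each $f_S$ to be an indicator, whose energy is a cut. Overlapping batches let $f_S$ decay gradually, which can be quadratically cheaper. Finally, we bound the possible gain (Theorem 3) and construct overlapping batches that achieve the quadratic improvement of the worst-case bound on planar and minor-free graphs (Theorems 4 and 5). The improvement carries over to the staleness term in the convergence rate (Theorem 6).

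## 2 Related Work

**Historical Values.** VR-GCN (Chen et al., 2018) and SGCN++ (Cong et al., 2021) use histories for variance reduction. Fey et al. (2021) bound embedding errors in terms of an assumed staleness and use small cuts to reduce it. Wang et al. (2023) extend LMC to recurrent GNNs. Other methods correct, filter or predict stale values (Yu et al., 2022; Huang et al., 2023; Yu et al., 2026). We know of no earlier lower bound on multi-layer staleness that covers all schedules.

**Overlapping Batches.** IBMB (Gasteiger et al., 2022) builds overlapping batches from influence scores. The closest work to ours is that of Andersen et al. (2012). They count how often a random walk must switch between overlapping clusters, and show a quadratic gain over partitions on the cycle. Theorems 4 and 5 bound such a count for every bounded-degree minor-free graph.

**Update Orders.** For a graph without edges, Theorem 2 becomes the square-root rule and factor-two bound of age-of-information scheduling (Kadota et al., 2018). A factor of two also appears in comparisons of random and deterministic Gibbs scans (Greenwood et al., 1998; Kwon, 2026). Our proof views a refresh as a block Gauss–Seidel step and uses the additive Schwarz identity (see Xu and Zikatanov, 2002). Tu et al. (2017) show that fixed partitions can be poor for block Gauss–Seidel.

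**Graph Decompositions.** Bounded-degree planar graphs split into pieces of at most $s$ nodes with $O(n/\sqrt s)$ cut edges (Frederickson, 1987). We follow that recursion, with the eigenvalue bounds of Spielman and Teng (2007) and Biswal et al. (2010) in place of separators. Kolbe and Spalding-Jamieson (2026) give recent bounds of this kind. Kelner et al. (2011) construct many disjointly supported functions of low energy. We need the functions to form a partition of unity as well.

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 describes the network and the version of LMC that we study.

### 3.1 Notations

Let $(V,E)$ be an undirected graph with $n$ nodes. The aggregation matrix $P$ is stochastic, is supported on edges and loops, and is reversible with respect to a positive distribution $\pi$. Put $\kappa=n\max_i\pi_i$. For *mean aggregation* over closed neighborhoods, $\pi_i\propto\deg(i)+1$. For $f,g:V\to\mathbb R$, write

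$$\langle f,g\rangle=\sum_i\pi_if(i)g(i),\qquad \mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}(f(i)-f(j))^2,$$

and $\|f\|^2=\langle f,f\rangle$. The batch size is an integer $s\le n$, and an *epoch* is $B=n/s$ steps. The depth is $L\ge2$. We put $D=2L-1$ and

$$M=I+(D-1)(I-P),\qquad\langle f,g\rangle_D=\langle f,Mg\rangle,\qquad\|f\|_D^2=\|f\|^2+(D-1)\mathcal E(f).$$

For $U\subseteq V$, let $Q_U(f)$ be the sum of $(f(i)-f(j))^2$ over the edges inside $U$. The *Fiedler value* $\nu(U)$ is the minimum of $Q_U(f)/\sum_Uf^2$ over nonzero $f:U\to\mathbb R$ with $\sum_Uf=0$.

### 3.2 Graph Neural Networks and LMC

Starting from fixed features $h^0_i$, the network computes

$$m_i^l=\sum_jP_{ij}h_j^{l-1},\qquad h_i^l=u_i^l(\theta,m_i^l),\qquad l=1,\dots,L.\tag{1}$$

The last layer includes the loss at node $i$, so $h_i^L$ is a scalar and $\mathcal L(\theta)=\sum_i\pi_ih_i^L$. With $z^{L+1}\equiv1$, the backward pass is

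$$v_i^l=\sum_jP_{ij}z_j^{l+1},\qquad z_i^l=\partial_mu_i^l(\theta,m_i^l)^\top v_i^l,\qquad g_i=\sum_l\partial_\theta u_i^l(\theta,m_i^l)^\top v_i^l.\tag{2}$$

Reversibility gives $\nabla_{h_i^l}\mathcal L=\pi_iv_i^l$, and hence $\nabla\mathcal L=\sum_i\pi_ig_i$.

LMC stores values $\bar h^l_i$ and $\bar z^l_i$, initialized by a full pass at $\theta_0$. At step $t\ge1$ it evaluates (1) and then (2), layer by layer, at the parameter $\theta_t$ and only for $i$ in the batch $S_t$. It reads from storage and overwrites the entries of $S_t$. We denote the resulting gradient contributions by $\bar g_i$.

This is LMC with mixing coefficients $\beta_i=0$; the theorems of Shi et al. (2023) send these coefficients to zero. We store the backward message $z$ itself, so no Jacobian is evaluated outside the batch.

A *schedule* is any sequence $(S_t)$, possibly random or adaptive. A *sampler* draws pairs $(S_t,w_t)$ independently from a fixed, finitely supported distribution. The weights $w_t\ge0$ vanish outside $S_t$ and satisfy $\mathbb Ew_t=\mathbf 1$. With a sampler, LMC sets $\theta_1=\theta_0$ and

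$$\theta_{t+1}=\theta_t-\eta\sum_{i\in S_t}\pi_iw_t(i)\bar g_i.\tag{3}$$

## 4 Message Passing of Ages

We define staleness in Section 4.1 and relate it to the errors of LMC in Section 4.2.

### 4.1 Staleness and Gradient Lag

Set $a_t^0=0$ and $a_0^l=0$. The *age* of node $i$ at depth $l\ge1$ after step $t$ is

$$a_t^l(i)=\begin{cases}(Pa_t^{l-1})(i),&i\in S_t,\\ a_{t-1}^l(i)+1,&i\notin S_t.\end{cases}\tag{4}$$

Thus a refreshed value inherits the mean age of its inputs. The *staleness* of a schedule and the *gradient lag* of a sampler are

$$A_l=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\langle\mathbf 1,a_t^l+\mathbf 1\rangle,\qquad\tau_l=\lim_{t\to\infty}\mathbb E\langle w_t,a_t^l\rangle.$$

The first is the mean age in storage when a step begins. The second is the mean age of the values that enter (3).

We also use an average over depths. Let $q=1-1/D$, and let $J$ be an independent random variable with $\Pr(J=l)=q^{l-1}/D$ for $l\ge1$. Then $\mathbb EJ=D$ and $\Pr(J\ge D)\ge1/e$. Put $a_t^*=\sum_l\Pr(J=l)a_t^l$, and define $A_*$ from $a_t^*$ as above.

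### 4.2 Ages Determine the Errors

**Assumption 1.** The loss $\mathcal L$ is bounded below. For all $i$ and $l$, we have $\|\partial_mu_i^l\|\le1$ and $\|\partial_\theta u_i^l\|\le\gamma_l$, and both Jacobians are $\gamma_l$-Lipschitz with respect to $\|\theta-\theta'\|+\|m-m'\|$. Put $\gamma=\sum_l\gamma_l$ and $\Gamma=\gamma(1+\gamma)^2$.

**Theorem 1.** *Under Assumption 1, $\nabla\mathcal L$ is $\Gamma$-Lipschitz. If $\|\theta_t-\theta_{t-1}\|\le\delta$ for all $t$, then after step $t$ of any schedule,*

$$\|\bar h_i^l-h_i^l(\theta_t)\|\le\Gamma\delta a_t^l(i),\qquad\|\bar z_i^l-z_i^l(\theta_t)\|\le\Gamma\delta a_t^{2L-l}(i),$$

*and $\|\bar g_i-g_i(\theta_t)\|\le\Gamma\delta a_t^D(i)$ for $i\in S_t$.*

*Conversely, there is a scalar network with $\gamma=2$ for which, along $\theta_t=\delta t\le1$, these bounds hold with equality when $\Gamma$ is replaced by $1$ (the first one for $l<L$).*

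Assumption 1 is needed only in Theorems 1 and 6. The other results concern the recursion (4) alone.

## 5 Sampling from Partitions of Unity

Let $\mathcal F$ be a family of allowed batches that covers $V$. Examples are a fixed partition, all unions of a given number of clusters, and the family $\mathcal F_s$ of all sets of at most $s$ nodes. Define

$$R(\mathcal F)=\min\Big\{\sum_{S\in\mathcal F}\|f_S\|_D\ :\ \sum_{S\in\mathcal F}f_S=\mathbf 1,\ \operatorname{supp}f_S\subseteq S\Big\}.\tag{5}$$

Given a minimizer, the *energy sampler* draws $S$ with probability $\|f_S\|_D/R(\mathcal F)$. It may use any valid weights, such as inverse inclusion probabilities.

For an explicit list of batches, (5) is a second-order cone program. The family $\mathcal F_s$ is too large to list, so we also give a direct construction. A *soft partition* is a list of nonnegative functions $\psi=(\psi_1,\dots,\psi_b)$ with $\sum_k\psi_k^2=\mathbf 1$. Its energy is $\mathcal E(\psi)=\sum_k\mathcal E(\psi_k)$, and $Q_U(\psi)$ is defined likewise.

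**Algorithm 1: LMC with a soft partition**

1. Build a soft partition $\psi_1,\dots,\psi_b$ with supports of size at most $s$ (Theorem 5).
2. Fill the storage by one full pass.
3. At each step, draw $k$ uniformly from $\{1,\dots,b\}$ and set $S_t=\operatorname{supp}\psi_k$ and $w_t=b\psi_k^2$.
4. Refresh $S_t$ by (1) and (2), and update the parameters by (3).

Although the batches overlap, each node keeps one copy of its stored values, and each step refreshes at most $s$ nodes.

## 6 Theoretical Analysis

Theorem 2 characterizes the optimal schedule. Theorems 3–5 compare fixed and soft partitions, and Theorem 6 gives the resulting convergence rate. All proofs are in Appendix A.

**Theorem 2 (optimal staleness).** *Let $\mathcal F$ cover $V$, and let $R=R(\mathcal F)$.*

*(a) Every schedule with batches in $\mathcal F$ has $A_*\ge(R^2+1)/2$ and $A_D\ge R^2/7$.*

*(b) The energy sampler has $A_*=R^2$ and $\tau_D\le A_D\le eR^2$. No sampler on $\mathcal F$ has smaller $A_*$.*

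*(c) Every sampler on $\mathcal F$ has $\tau_D\ge R^2/28-207\,\mathbb E\|w_t\|^2$.*

For $A_*$, independent sampling is therefore within a factor of two of every schedule. In (c), uniform sampling from $b$ disjoint clusters has $\mathbb E\|w_t\|^2=b$. For weights of this size, the lower bound extends to the gradient lag once $R^2$ exceeds a constant multiple of $b$.

**Theorem 3 (fixed partitions).** *Let $V_1,\dots,V_b$ be a partition with cut $\Phi=\sum_k\mathcal E(\mathbf 1_{V_k})$.*

*(a) Uniform sampling has $A_*=A_D=b(1+(D-1)\Phi)$. Every cyclic order has $A_*=A_D=\frac12\big(b(1+(D-1)\Phi)+1\big)$. Sampling with probabilities $\mu_k$ has $\tau_D=(D-1)\sum_k\mathcal E(\mathbf 1_{V_k})/\mu_k$.*

*(b) There is a partition into parts of size at most $s$ for which uniform sampling has $A_D\le9\kappa\sqrt D\,R(\mathcal F_s)^2$.*

If the norms $\|\mathbf 1_{V_k}\|_D$ are all equal, the partition has $R^2=b(1+(D-1)\Phi)$. Every cyclic order then attains the bound on $A_*$ in Theorem 2(a), so the factor of two is sharp.

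**Theorem 4 (soft partitions).** *The sampler of Algorithm 1 satisfies*

$$\tau_D\le e\,b\,(D-1)\,\mathcal E(\psi),\qquad A_D\le b+e\,b\,(D-1)\,\mathcal E(\psi).$$

**Theorem 5 (existence).** *Let $\alpha,C_0>0$, and suppose that $\nu(U)\le C_0|U|^{-\alpha}$ for every $U\subseteq V$ with $|U|\ge2$. For every $1\le s\le n$, there is a soft partition with supports of size at most $s$ such that*

$$b=O_\alpha(n/s),\qquad Q_V(\psi)=O_\alpha(C_0\,n\,s^{-\alpha}).$$

The construction uses only Fiedler vectors and a search over one threshold.

**Corollary 1.** *Consider mean aggregation, bounded degree, and $s\le n/2$.*

*(a) On every graph that excludes a fixed minor, Algorithm 1 has $\tau_D=O(BL/s)$ and $A_D=O(B(1+L/s))$.*

*(b) On the square grid, the optimal staleness $A_D$ is $\Theta(B(1+L/s))$. Over all fixed partitions and all orders, it is $\Theta(B(1+L/\sqrt s))$. Every sampler on a fixed partition has $\tau_D=\Omega(BL/\sqrt s)$.*

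*(c) On expanders, the optimal staleness is $\Theta(BL)$.*

Taking $L=s$ in (b) shows that the factor $\sqrt D$ in Theorem 3(b) is necessary. On the grid, soft partitions reduce the gradient lag by a factor $\Omega(\sqrt s)$ at every depth.

**Theorem 6 (convergence).** *Under Assumption 1, run LMC with any sampler. Let $G=\gamma\max\langle\mathbf 1,w_t\rangle$, with the maximum over the support of the sampler, and let $\Delta=\mathcal L(\theta_1)-\inf\mathcal L$. Then*

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}{\eta N}+\Gamma G^2\eta+2(\Gamma G\tau_D\eta)^2.$$

*For a suitable $\eta$, the right side is at most $\varepsilon^2$ after $N=O\big(1+\Delta\Gamma(G^2\varepsilon^{-4}+G\tau_D\varepsilon^{-3})\big)$ steps.*

This is the usual calculation for delayed stochastic gradients (cf. Stich and Karimireddy, 2020), with the delay identified as $\tau_D$. In Corollary 1(a) we have $G=O(\gamma)$, since $\langle\mathbf 1,w_t\rangle\le b\kappa s/n$. For fixed $\Delta$ and $\gamma$, Algorithm 1 thus needs $O(\varepsilon^{-4}+BLs^{-1}\varepsilon^{-3})$ steps.

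## 7 Conclusion

The staleness that LMC must incur is determined, up to constants, by the energy of a partition of unity. For the depth-averaged staleness, reordering batches gains at most a factor of two over the best independent sampling. Overlapping them can gain a polynomial factor.

The work is theoretical, and we report no experiments. The lower bounds concern fixed reversible aggregation and refreshes that overwrite stored values. They do not cover attention or extrapolated histories, and they are not lower bounds on iteration complexity. We also do not determine the optimal lag when $R^2=O(B)$. In that range the lag can vanish, for example when whole receptive fields fit in a batch.

## A Detailed Proofs

### A.1 Ages and Random Walks

Let $X_1,X_2,\dots$ be the stationary Markov chain with kernel $P$, independent of the schedule. Put $S_0=V$. Starting from $t_0=t$, let $t_j$ be the last step not later than $t_{j-1}$ whose batch contains $X_j$. For a fixed schedule,

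$$a_t^l(i)=\mathbb E[t-t_l\mid X_1=i].\tag{6}$$

Indeed, the right side satisfies (4). If $i\in S_t$, then $t_1=t$ and the Markov property applies. Otherwise the times $t_1,t_2,\dots$ are those obtained from $t-1$.

An interval of steps *serves* $X_1,\dots,X_l$ if it contains times $t_1'\ge\dots\ge t_l'$ with $X_j\in S_{t'_j}$. If $t'_1\le t$, induction gives $t_j'\le t_j$. Hence $[r,t]$ serves the walk exactly when $r\le t_l$. It follows that

$$a_t^l\le a_t^{l+1},\qquad a_t^l\le a_{t-1}^l+\mathbf 1.\tag{7}$$

For a sampler, extend the independent draws to all integer times. Then $t-t_l$ is the minimum of $t$ and the corresponding waiting time in the extended sequence. That waiting time has mean $O(l)$, since every node is sampled with positive probability. By monotone convergence, $\mathbb E\langle\mathbf 1,a^l_t+\mathbf 1\rangle$ and $\mathbb E\langle w_t,a^l_t\rangle$ converge, and $A_l$ and $\tau_l$ can be computed in the extended sequence.

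**Lemma 1.** *Fix a schedule and $N$. Let $T_l=\sum_{t=0}^{N-1}\langle\mathbf 1,a_t^l+\mathbf 1\rangle$, and define $T_*$ likewise. Then $T_{kl}\le k^2T_l$ for all positive integers $k,l$, and $T_*\le3.5\,T_D$.*

*Proof.* Let $p_l(I)$ be the probability that the interval $I$ fails to serve $X_1,\dots,X_l$. Let $F_l(r)$ be the sum of $p_l(I)$ over the intervals $I\subseteq[1,N-1]$ with $r$ steps. By (6), $T_l=N+\sum_{r\ge1}F_l(r)$.

Given an interval with $r\ge k$ steps, take $k$ consecutive subintervals of $\lfloor r/k\rfloor$ steps, starting from its right end. Split a walk of $kl$ nodes into $k$ blocks of $l$ nodes. If each subinterval serves its block, the interval serves the walk. Each block is stationary, and distinct intervals with $r$ steps have distinct $j$-th subintervals. A union bound therefore gives $F_{kl}(r)\le kF_l(\lfloor r/k\rfloor)$.

Each value of $\lfloor r/k\rfloor$ occurs $k$ times, and $F_{kl}(r)\le N$ for $r<k$. Thus

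$$T_{kl}\le kN+k^2(T_l-N)\le k^2T_l.$$

By (7), $T_*\le\mathbb E[\lceil J/D\rceil^2]\,T_D$. The variable $\lceil J/D\rceil$ is geometric with ratio $q^D\le1/e$, so its second moment is at most $(1+e^{-1})/(1-e^{-1})^2<3.5$. ∎

### A.2 Proof of Theorem 1: Errors of Stored Values

By induction on $l$, the exact values $h_i^l$ and $m_i^l$ are $\gamma$-Lipschitz in $\theta$. All exact and computed values of $v$ and $z$ have norm at most $1$. Put $c_l=(1+\gamma)\sum_{j\ge l}\gamma_j$. Downward induction in (2) shows that $z_i^l$ is $c_l$-Lipschitz. Hence $g_i$ has Lipschitz constant at most $\sum_l\gamma_l(1+\gamma+c_{l+1})\le\Gamma$.

We claim that the errors of $\bar h_i^l$ and $\bar z_i^l$ are at most $\gamma\delta a_t^l(i)$ and $c_l\delta a_t^{2L-l}(i)$. We use induction on $t$, and within a step we follow the order of computation.

If $i\notin S_t$, the stored values stay fixed while the exact ones move by at most $\gamma\delta$ and $c_l\delta$. If $i\in S_t$, averaging the earlier bounds with $P$ and using (4) gives

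$$\|\bar m_i^l-m_i^l\|\le\gamma\delta a_t^l(i),\qquad\|\bar v_i^l-v_i^l\|\le c_{l+1}\delta a_t^{2L-l}(i).$$

The bound for $\bar h_i^l$ follows from $\|\partial_mu_i^l\|\le1$. By (7), the error of $\bar z_i^l$ is at most $(\gamma_l\gamma+c_{l+1})\delta a_t^{2L-l}(i)$, which proves the claim. Likewise, the error of $\bar g_i$ is at most $\sum_l\gamma_l(\gamma+c_{l+1})\delta a_t^D(i)\le\Gamma\delta a_t^D(i)$.

For the converse, take $u^1=\theta$ and $u^l=m$ for $1<l<L$. Let $u^L$ be the Huber function, which equals $m^2/2$ on $[-1,1]$. The exact values of $h^l$ for $1\le l<L$, of $z^l$ for $l\le L$, and of $g_i$ all equal $\delta t$. Comparing (1) and (2) with (4) gives $\bar h^l=\delta(t-a_t^l)$ and $\bar z^l=\delta(t-a_t^{2L-l})$, and $\bar g_i=\delta(t-a_t^D(i))$ for $i\in S_t$. ∎

### A.3 Proof of Theorem 2: Optimal Staleness

Let $\Pi_S$ be the $\langle\cdot,\cdot\rangle_D$-orthogonal projection onto the functions supported in $S$. Since $M\mathbf 1=\mathbf 1$, we have $\langle\mathbf 1,f\rangle_D=\langle\mathbf 1,f\rangle$ and $\|\mathbf 1\|_D=1$.

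**Lemma 2.** *For every schedule, $a_t^*=(I-\Pi_{S_t})(a_{t-1}^*+\mathbf 1)$.*

*Proof.* Average (4) over $J$. Outside $S_t$, we get $a_t^*=a_{t-1}^*+\mathbf 1$. On $S_t$, we get $a_t^*=qPa_t^*$. Since $M=D(I-qP)$, the function $Ma_t^*$ vanishes on $S_t$. Thus $a_t^*$ is $\langle\cdot,\cdot\rangle_D$-orthogonal to the functions supported in $S_t$, and it differs from $a_{t-1}^*+\mathbf 1$ by one of them. ∎

**Proof of (a).** Put $d_t=\Pi_{S_t}(a_{t-1}^*+\mathbf 1)$. By Lemma 2,

$$\|a_t^*\|_D^2+\|d_t\|_D^2=\|a_{t-1}^*\|_D^2+2\langle\mathbf 1,a_{t-1}^*\rangle+1.$$

Summing this identity and $d_t=a_{t-1}^*+\mathbf 1-a_t^*$ over $t\le N$ gives

$$\|a_N^*\|_D^2+\sum_{t=1}^N\|d_t\|_D^2=2T_*-N,\qquad N\mathbf 1=a_N^*+\sum_{t=1}^Nd_t.$$

Replacing $\mathbf 1$ by an arbitrary function $f$ in (5) defines a norm $\|f\|_{\mathcal F}$. In finite dimension, $\|f\|_{\mathcal F}\le C\|f\|_D$ for a constant $C$ independent of the schedule and of $N$. Also $\|d_t\|_{\mathcal F}\le\|d_t\|_D$, because $d_t$ is supported in one batch. By the triangle and Cauchy–Schwarz inequalities,

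$$NR\le C\|a_N^*\|_D+\sum_t\|d_t\|_D\le\sqrt{N+C^2}\,\sqrt{2T_*-N}.$$

This holds for every realization of the schedule. Rearranging, taking expectations and letting $N\to\infty$ gives $A_*\ge(R^2+1)/2$. Lemma 1 then gives $A_D\ge R^2/7$.

**Proof of (b).** Consider any sampler, with batch probabilities $\mu_S$, and put $\bar\Pi=\sum_S\mu_S\Pi_S$. Its batches cover $V$, so $0\prec\bar\Pi\preceq I$ in $\langle\cdot,\cdot\rangle_D$. By Lemma 2 and independence, $x_t=\mathbb E[a_t^*+\mathbf 1]$ satisfies $x_t=(I-\bar\Pi)x_{t-1}+\mathbf 1$. Hence $x_t\to x=\bar\Pi^{-1}\mathbf 1$, and

$$A_*=\langle\mathbf 1,x\rangle_D=\sum_S\mu_S\|\Pi_Sx\|_D^2.\tag{8}$$

Let $\mathbf 1=\sum_Sf_S$ with $\operatorname{supp}f_S\subseteq S$, where the sum is over $\mu_S>0$. Then

$$A_*=\sum_S\langle f_S,\Pi_Sx\rangle_D\le\Big(\sum_S\|f_S\|_D^2/\mu_S\Big)^{1/2}A_*^{1/2},$$

with equality for $f_S=\mu_S\Pi_Sx$. This is the additive Schwarz identity

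$$A_*=\min_f\sum_S\|f_S\|_D^2/\mu_S.$$

By Cauchy–Schwarz the right side is at least $R^2$, and for the energy sampler it is at most $R^2$.

Finally, (7) gives $a_t^*\ge\Pr(J\ge D)\,a_t^D$, so $A_D\le eA_*$. It also gives $\tau_l\le A_l$, because $w_t\ge0$ has mean $\mathbf 1$ and is independent of $a_{t-1}^l$.

**Proof of (c).** Put $W=\mathbb E\|w_t\|^2$ and $r_l=A_l-\tau_l\ge0$. Lemma 2, independence and (8) give

$$\mathbb Er_J=\lim_t\mathbb E\langle w_t,d_t\rangle=\mathbb E\langle w_1,\Pi_{S_1}x\rangle\le\sqrt{WA_*}.$$

At least $D/2$ integers lie in $[D/2,D]$, and $J$ takes each of them with probability at least $1/(eD)$. So one such $l$ has $r_l\le2e\sqrt{WA_*}$. By (7) and Lemma 1, $A_l\ge A_{2l}/4\ge A_D/4\ge A_*/14$. Therefore

$$\tau_D\ge\tau_l\ge A_*/14-2e\sqrt{WA_*}\ge A_*/28-28e^2W.$$

Since $A_*\ge R^2$ and $28e^2<207$, the claim follows. ∎

### A.4 Proof of Theorem 3: Fixed Partitions

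**Proof of (a).** In (6), the walk waits at its first node and whenever it enters a new part. Each move enters $V_k$ from outside with probability $\mathcal E(\mathbf 1_{V_k})$.

Under independent sampling, such an entry costs $1/\mu_k$ steps on average. For $\tau_D$, the first node has law $\pi$ after weighting by $w_t$, and it does not wait. This gives the formula for $\tau_D$. Under uniform sampling, the first wait plus one has mean $b$, so $A_l=b+b(l-1)\Phi$.

Under a cyclic order, the first wait plus one averages $(b+1)/2$. By reversibility, moves from $V_k$ to $V_{k'}$ and from $V_{k'}$ to $V_k$ are equally likely, and their waits sum to $b$. Hence $A_l=(b+1)/2+b(l-1)\Phi/2$.

Both expressions are affine in $l$ and $\mathbb EJ=D$, so $A_*=A_D$ in both cases.

**Proof of (b).** Let $(f_S)$ attain $R=R(\mathcal F_s)$. Let $\Lambda_s$ be the minimum of $\mathcal E(f)/\|f\|^2$ over nonzero $f$ supported on at most $s$ nodes. Since $\pi(S)\le\kappa/B$,

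$$1=\sum_S\langle\mathbf 1,f_S\rangle\le\sqrt{\kappa/B}\sum_S\|f_S\|,\qquad\text{so}\qquad R^2\ge\frac B\kappa\big(1+(D-1)\Lambda_s\big).\tag{9}$$

We apply the rounding of Kleinberg and Tardos (2002). In each round, choose $S\in\mathcal F_s$ uniformly, and choose $\xi$ uniformly from $[0,\max_{S',i}|f_{S'}(i)|]$. Form a new part from the unassigned nodes with $|f_S(i)|>\xi$. Since $\sum_S|f_S(i)|\ge1$, every node is eventually assigned. Considering the first round that captures $i$ or $j$, we find

$$\Pr(i,j\text{ are separated})=\frac{\sum_S\big||f_S(i)|-|f_S(j)|\big|}{\sum_S\max(|f_S(i)|,|f_S(j)|)}\le\sum_S|f_S(i)-f_S(j)|.$$

The pairs $(i,j)$ that meet $S$ have total weight $\sum\pi_iP_{ij}\le2\pi(S)$. By Cauchy–Schwarz,

$$\mathbb E\Phi\le\sum_S2\sqrt{\pi(S)\mathcal E(f_S)}\le2R\sqrt{\frac{\kappa}{B(D-1)}}.$$

Fix an outcome that meets this bound, and repeatedly merge two parts of size at most $s/2$. The cut does not grow, and at most $2B+1\le3B$ parts remain. By (a) and (9),

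$$A_D\le3B+6R\sqrt{\kappa BD}\le9\kappa\sqrt D\,R^2.\qquad∎$$

### A.5 Proof of Theorem 4: Staleness of Soft Partitions

Put $V_k=\operatorname{supp}\psi_k$. We attach a label $k_j$ to each node $X_j$ of the walk. At $j=1$, and whenever $X_j\notin V_{k_{j-1}}$, draw a new label $k$ with probability $\psi_k(X_j)^2$. Otherwise keep the old label. Let $Z_l$ count the draws at positions $2,\dots,l$.

Each run of the walk between draws lies in one batch. Going backward in time, we wait $b$ steps on average for the label of the next run to be sampled. Under the weights $w_t=b\psi_k^2$, the first node and the current batch have joint law $\pi_i\psi_k(i)^2$, which is the law of $(X_1,k_1)$. So the first run needs no wait in $\tau_D$. The times in (6) are the latest possible, and hence

$$\tau_D\le b\,\mathbb EZ_D,\qquad A_D\le b(1+\mathbb EZ_D).$$

Since $\mathbb EZ_D\le e\,\mathbb EZ_J$, it suffices to prove $\mathbb EZ_J\le(D-1)\mathcal E(\psi)$.

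Define $\rho$ and $y_k$ by

$$\pi_i\rho(i)=\sum_{j\ge1}q^{j-1}\Pr(X_j=i,\text{ draw at }j),\qquad\pi_iy_k(i)=\frac1D\sum_{j\ge1}q^{j-1}\Pr(X_j=i,\ k_j=k).$$

Then $\langle\mathbf 1,\rho\rangle=1+\mathbb EZ_J$ and $\sum_ky_k=\mathbf 1$. The function $y_k$ is positive on $V_k$ and zero elsewhere.

A walk at $i\in V_k$ has label $k$ either because it arrived with that label or because it has just drawn it. By reversibility, $y_k=qPy_k+\rho\psi_k^2/D$ on $V_k$. Equivalently,

$$My_k=\rho\psi_k^2\quad\text{on }V_k.$$

For $i,j\in V_k$, we have

$$2\psi_k(i)\psi_k(j)\le\psi_k(i)^2\frac{y_k(j)}{y_k(i)}+\psi_k(j)^2\frac{y_k(i)}{y_k(j)}.$$

Summing against $\pi_iP_{ij}$ gives Picone's inequality $\langle\psi_k,P\psi_k\rangle\le\langle\psi_k^2/y_k,Py_k\rangle$, where quotients are zero outside $V_k$. Consequently,

$$1+(D-1)\mathcal E(\psi)=\sum_k\langle\psi_k,M\psi_k\rangle\ge\sum_k\Big\langle\frac{\psi_k^2}{y_k},My_k\Big\rangle=\Big\langle\rho,\sum_k\frac{\psi_k^4}{y_k}\Big\rangle\ge\langle\rho,\mathbf 1\rangle.$$

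The last step uses $\sum_k\psi_k^4/y_k\ge(\sum_k\psi_k^2)^2/\sum_ky_k=1$. ∎

### A.6 Proof of Theorem 5: Constructing Soft Partitions

The first lemma uses Maz'ya's truncation method to find a function of low energy that equals $1$ on most of its support.

**Lemma 3.** *Let $|U|\ge2$, let $\nu>0$ satisfy $\nu(U)\le\nu$, and let $0<\zeta\le1$. There is $\varphi:U\to[0,1]$ with nonempty core $K=\{\varphi=1\}$ such that*

$$|\operatorname{supp}\varphi|\le|U|/2,\qquad|\operatorname{supp}\varphi|\le(1+2\zeta)|K|,\qquad Q_U(\varphi)\le20\nu|K|/\zeta.$$

*Proof.* Subtract a median from a Fiedler vector. This keeps its energy and does not decrease its sum of squares. The energies of its positive and negative parts sum to at most its own. So one of these parts is a nonzero $y\ge0$ with $|\operatorname{supp}y|\le|U|/2$ and $Q_U(y)\le\nu\sum y^2$.

Put $r=\sqrt{1+\zeta}$, so that $r-1\ge0.4\zeta$. For $0<\xi<\max y$, define

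$$\varphi_\xi=\min\Big\{1,\frac{(y-\xi)_+}{(r-1)\xi}\Big\},\qquad K_\xi=\{y\ge r\xi\}.$$

Below, $\int$ denotes integration over this range against $2\xi\,d\xi$. We have

$$\int|\operatorname{supp}\varphi_\xi|=\sum y^2=(1+\zeta)\int|K_\xi|.$$

On an edge where $y$ takes the values $y_1\le y_2$, the difference of $\varphi_\xi$ is $\ell_\xi/((r-1)\xi)$, where $\ell_\xi$ is the length of $[y_1,y_2]\cap[\xi,r\xi]$. Using $\ell_\xi^2\le(y_2-y_1)\ell_\xi$ and Fubini's theorem,

$$\int\frac{\ell_\xi^2}{(r-1)^2\xi^2}\le\frac{2\ln r}{(r-1)^2}(y_2-y_1)^2\le\frac5\zeta(y_2-y_1)^2.$$

Thus $\int Q_U(\varphi_\xi)\le(10\nu/\zeta)\int|K_\xi|$. By averaging, some $\xi$ satisfies

$$\frac{|\operatorname{supp}\varphi_\xi|-|K_\xi|}{\zeta}+\frac{\zeta\,Q_U(\varphi_\xi)}{10\nu}\le2|K_\xi|.$$

Both terms on the left are nonnegative, which gives the stated bounds. The support is nonempty, so $K_\xi$ is nonempty too. ∎

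We will twice use the following identity for unit vectors $p,p'$ and scalars $c,c'$:

$$|cp-c'p'|^2=(c-c')^2+cc'|p-p'|^2.\tag{10}$$

We regard a soft partition as a map from nodes to unit vectors. Its *volume* is the sum of its support sizes.

**Lemma 4.** *Assume the hypothesis of Theorem 5. Let $s'\ge1$, $0<|U|\le2s'$ and $0<\zeta\le1$. Then $U$ has a soft partition $\psi$ with supports of size at most $s'$, volume at most $(1+2\zeta)|U|$, and $Q_U(\psi)\le50C_0(s')^{-\alpha}|U|/\zeta$.*

*Proof.* We use induction on $|U|$. If $|U|\le s'$, take the single function $\mathbf 1$.

Otherwise, apply Lemma 3 with $\nu=C_0(s')^{-\alpha}$. Let $\psi'$ be the soft partition of $U'=U\setminus K$ given by induction. Let $\vartheta$ be $\varphi$ times a right angle, and define

$$\psi=(\sin\vartheta,\ \psi'\cos\vartheta),$$

where the second block is zero on $K$. This is a soft partition with supports of size at most $s'$. Its volume is at most $(1+2\zeta)(|K|+|U'|)$.

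Apply (10) to the second block. Since $\cos\vartheta$ vanishes on $K$ and a chord is no longer than its arc,

$$Q_U(\psi)\le Q_U(\vartheta)+Q_{U'}(\psi')\le50\nu|K|/\zeta+Q_{U'}(\psi').$$

Here we used $Q_U(\vartheta)\le2.5\,Q_U(\varphi)$. This completes the induction. ∎

**Proof of Theorem 5.** Let $j_0=\lceil\log_2(n/s)\rceil$, and start from the single function $\mathbf 1$. We perform stages $j=j_0-1,\dots,0$. Before stage $j$, every support has size at most $2^{j+1}s$.

At stage $j$, apply Lemma 4 to the support $U$ of each current function $\psi_k$, with $s'=2^js$ and $\zeta_j=2^{-\alpha j/2}$. Call the result $\psi'$, and replace $\psi_k$ by the functions $\psi_k\psi'_1,\psi_k\psi'_2,\dots$, extended by zero. The sum of squares is unchanged.

The volume grows by a factor of at most $1+2\zeta_j$. So it never exceeds $c_\alpha n$, where $c_\alpha=\prod_{j\ge0}(1+2\zeta_j)<\infty$.

By (10), each replacement adds at most $Q_U(\psi')$ to the energy, because $\psi_k(i)\psi_k(i')$ is at most $1$ and vanishes unless $i,i'\in U$. The final energy is therefore at most

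$$\sum_{j\ge0}50C_0(2^js)^{-\alpha}\,2^{\alpha j/2}\,c_\alpha n=O_\alpha(C_0ns^{-\alpha}).$$

Finally, while two functions have supports of size at most $s/2$, replace them by the square root of the sum of their squares. This does not increase the volume. By the reverse triangle inequality, it does not increase the energy either. At the end, $b\le2c_\alpha n/s+1$. ∎

### A.7 Proof of Corollary 1

For mean aggregation with bounded degree, $\pi_i=\Theta(1/n)$ and $\mathcal E=\Theta(Q_V/n)$. We use three published facts.

- A planar graph with $k\ge2$ nodes and maximum degree $d$ has Fiedler value at most $8d/k$ (Spielman and Teng, 2007). For graphs with no $K_h$ minor, the bound is $O_h(d/k)$ (Biswal et al., 2010).
- A set $S$ of at most half the nodes of a square grid has at least $\sqrt{|S|}$ boundary edges (Bollobás and Leader, 1991).
- Cheeger's inequality for a killed chain gives $\Lambda_s\ge\frac12\min_{0<|S|\le s}(\mathcal E(\mathbf 1_S)/\pi(S))^2$ (Lawler and Sokal, 1988).

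(a) Induced subgraphs exclude the same minor, so Theorem 5 applies with $\alpha=1$. It gives $b=O(B)$ and $\mathcal E(\psi)=O(1/s)$. Now apply Theorem 4.

(b) On the grid, $\Lambda_s=\Omega(1/s)$. The first claim follows from (9), Theorem 2(a) and part (a).

For a partition into parts of size at most $s$, we have $\mathcal E(\mathbf 1_{V_k})=\Omega(|V_k|/(n\sqrt s))$ and $\sum_k\sqrt{|V_k|}\ge n/\sqrt s$. Hence

$$R^2=\Big(\sum_k\|\mathbf 1_{V_k}\|_D\Big)^2=\Omega\big(B(1+L/\sqrt s)\big).$$

Theorem 2(a) turns this into a lower bound for every order. Square tiles attain it by Theorem 3(a). The same theorem and Cauchy–Schwarz give

$$\tau_D\ge(D-1)\Big(\sum_k\sqrt{\mathcal E(\mathbf 1_{V_k})}\Big)^2=\Omega(BL/\sqrt s).$$

(c) On an expander, $\Lambda_s=\Omega(1)$, so (9) and Theorem 2(a) give the lower bound. Any partition into $\lceil B\rceil$ parts of size at most $s$ attains it by Theorem 3(a). ∎

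### A.8 Proof of Theorem 6: Convergence

Let $\mathbb E_t$ denote expectation given the draws before step $t$, and put $Y_t=\mathbb E_t\langle w_t,a_t^D\rangle$. We first show that $\mathbb EY_t^2\le2\tau_D^2$.

Fix the walk and the pair $(S_t,w_t)$, and delete the longest prefix of the walk that lies in $S_t$. Let $T$ be the number of earlier steps, in the extended sequence of Appendix A.1, needed to serve the rest. If nothing remains, $T=0$.

If an interval fails to serve a walk, so do its subintervals, and disjoint subintervals are independent. Thus $\Pr(T>r+r')\le\Pr(T>r)\Pr(T>r')$, and

$$\mathbb ET^2\le2\sum_{r,r'\ge0}\Pr(T>r+r')\le2(\mathbb ET)^2.$$

By (6), $Y_t$ is at most the average of $w_t(X_1)T$ over the walk and the pair. The same average of $w_t(X_1)\mathbb ET$ equals $\tau_D$. Minkowski's inequality gives $\mathbb EY_t^2\le2\tau_D^2$.

Since $\|\bar g_i\|\le\gamma$, the direction $\tilde g_t$ in (3) has norm at most $G$. Theorem 1 with $\delta=\eta G$, together with $\mathbb E_tw_t=\mathbf 1$, gives

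$$\|\mathbb E_t\tilde g_t-\nabla\mathcal L(\theta_t)\|\le\Gamma G\eta Y_t.$$

By smoothness and Young's inequality,

$$\mathbb E_t\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2+\frac\eta2(\Gamma G\eta Y_t)^2+\frac{\Gamma G^2\eta^2}2.$$

Taking expectations and summing over $t$ proves the inequality. The iteration bound follows by choosing

$$\eta=\min\Big\{\frac{\varepsilon^2}{3\Gamma G^2},\ \frac{\varepsilon}{3\Gamma G\tau_D}\Big\},\qquad N\ge\frac{6\Delta}{\eta\varepsilon^2}.\qquad∎$$
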